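\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rn}{\textup{(R$_n$)}}

\title{Finite-sample admissibility of kernel estimators among linear estimators:
an exact criterion and a Stein phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LO21} compared seven asymmetric kernel estimators of a cumulative distribution function (c.d.f.) on the half-line, by asymptotic expansions and by simulation. We ask when a kernel can be improved for every target at once. The sample size and the bandwidth are fixed, the risk is the exact mean integrated squared error (MISE), and the competitors are all linear estimators, whose kernels may vary arbitrarily with the observation. We give a necessary and sufficient condition for admissibility in two models. The first has multiplicative kernels on $(0,\infty)^d$, subject to a moment condition. The second is density estimation on $\R^d$ with any kernel in $L^1\cap L^2$, where the condition involves the recurrence of the random walk generated by the \emph{square} of the kernel. In particular, the Gaussian kernel density estimator is admissible if and only if $d\le 2$. For $d\ge3$, an estimator whose kernels are probability densities has strictly smaller MISE at every square integrable density. On the half-line, the six scale-equivariant estimators of the earlier study are inadmissible for all sample sizes and all bandwidths $b\in(0,1)$, and a shift of $b/2$ makes the lognormal kernel admissible.

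\medskip
\noindent\emph{Keywords:} asymmetric kernels, admissibility, mean integrated squared error, lognormal, recurrence, Stein phenomenon.

\noindent\emph{MSC:} Primary 62G05; Secondary 62C15, 62G07, 60G50.
\end{abstract}

\section{Introduction}

An asymmetric kernel estimator lets the shape of the kernel change across the sample space. Many families have been proposed for densities on the half-line; see, e.g., \citet{Chen00}, \citet{JK03}, \citet{Sca04} and \citet{IK14}, and the unified treatments of \citet{HJ15} and \citet{Gee21}. The method was carried over to c.d.f.s by \citet{MMA21}. \citet{LO21} added five kernels to their two and, after a simulation on eight targets, recommended the lognormal and Birnbaum--Saunders kernels.

Two questions lie behind such comparisons. Which kernels can be discarded because another one is better for every target? And can the freedom to vary the kernel ever give a uniform improvement on a good kernel of fixed shape? These are questions of admissibility. The closest results are the following.
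\begin{itemize}
\item \citet{Cli88} compared convolution kernel density estimators with one another, over all densities and all sample sizes simultaneously. The admissible kernels in that sense are those whose Fourier transform takes values in $[0,1]$. His competitors all have a fixed shape.
\item \citet{Whi58} derived the best linear density estimator for a given prior, and \citet{WL63} the best convolution kernel for a given density.
\item \citet{CK85} proved that the empirical c.d.f.\ is admissible under squared error integrated against a finite measure.
\item In parametric location problems, the best equivariant rule typically becomes inadmissible in dimension three \citep{Ste56,JS61}, and admissibility is tied to recurrence \citep{Bro71,Eat92}. \citet{KMS15} found this effect for predictive densities in location families under integrated squared error. \citet{Mua16} studied shrinkage for kernel mean embeddings, where the target is itself a smoothed density.
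\end{itemize}

We answer both questions for equivariant kernel estimators, at each fixed sample size and with no smoothness assumption on the target. Admissibility among all linear estimators is equivalent to two conditions. The first says that the kernel solves Whittle's equation for a limit of invariant priors. The second is a recurrence condition. For multiplicative kernels satisfying a moment condition, it says that smoothing takes place in at most two directions (Theorem~\ref{thm:cdf}). For a density estimator with kernel $k\in L^1\cap L^2$, it says that the random walk with step density proportional to $k^2$ is recurrent (Theorem~\ref{thm:density}).

Thus no linear estimator improves uniformly on the Gaussian kernel density estimator in dimensions one and two. From dimension three on, a varying kernel does, and the estimate can be kept nonnegative with integral one. To our knowledge, neither this finite-sample Stein phenomenon over all square integrable densities nor the criterion behind it has appeared in the literature.

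\section{The models}\label{sec:models}

Fix $n\ge1$ and $d\ge1$, and put $\rho:=1-1/n$. Products, ratios, logarithms and inequalities of vectors are taken coordinatewise, and $\Pi(x):=x_1\cdots x_d$.

\paragraph{The c.d.f.\ model.}
The observations $X_1,\dots,X_n$ are i.i.d.\ with a density on $(0,\infty)^d$ such that $\EE[\Pi(X_1)]<\infty$. The target is $S(x):=\PP(X_1>x)$. When $d=1$, estimating $S$ is the same as estimating the c.d.f.\ $1-S$. A random vector $W\in(0,\infty)^d$, independent of the sample, defines the estimator
\begin{equation}\label{eq:SW}
\hat S_W(x):=\frac1n\sum_{i=1}^n\PP(X_iW>x\mid X_i).
\end{equation}
The estimators in \citet{LO21} have the form $n^{-1}\sum_i\PP(T_x\ge X_i\mid X_i)$. For all of them but the Gamma estimator, $T_x$ has the law of $x/W$, so that the estimator is $1-\hat S_W$. For a bandwidth $b\in(0,1)$, the six cases are as follows, where $U$ is a standard exponential variable.
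\begin{center}
\begin{tabular}{lll}
\hline
Kernel & $W$ & $\EE[W]$\\
\hline
inverse Gamma (IGam) & $\mathrm{Gamma}(b^{-1}+1,b)$ & $1+b$\\
lognormal (LN) & $\exp(\mathcal N(0,b))$ & $e^{b/2}$\\
inverse Gaussian (IGau) & $1/\mathrm{InverseGaussian}(1,b^{-1})$ & $1+b$\\
reciprocal inverse Gaussian (RIG) & $\mathrm{InverseGaussian}((1-b)^{-1},b^{-1})$ & $(1-b)^{-1}$\\
Birnbaum--Saunders (B-S) & $\text{Birnbaum--Saunders}(1,\sqrt b)$ & $1+b/2$\\
Weibull & $\Gamma(1+b)\,U^{-b}$ & $\pi b/\sin(\pi b)$\\
\hline
\end{tabular}
\end{center}

\paragraph{The density model.}
The observations $Y_1,\dots,Y_n$ are i.i.d.\ with a density $f\in L^2(\R^d)$, which is the target. With the bandwidth absorbed in the kernel $k$, the estimator is
\begin{equation}\label{eq:fk}
\hat f_k(x):=\frac1n\sum_{i=1}^nk(x-Y_i).
\end{equation}

In both models, the MISE is computed with Lebesgue measure. An estimator is \emph{linear} if it is the average, over the sample, of a measurable $L^2$-valued function of one observation. It is \emph{proper} if it is linear and every value of that function is a survival function (first model) or a probability density (second model). We call an estimator \emph{admissible} if no linear estimator has a MISE that is at most as large for all targets and smaller for one. It is \emph{strictly dominated} by another estimator if the latter has a smaller MISE for every target.

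\paragraph{A common form.}
In the density model, let $\chi:=1$ and $\omega:=\delta_0$. In the c.d.f.\ model, let $f$ be the density of $Y_i:=\log X_i$, and let
\[
\chi(y):=e^{(y_1+\dots+y_d)/2},\qquad
\omega:=\chi\ind_{(-\infty,0)^d},\qquad
k(\rd z):=\chi(z)\,\PP(\log W\in\rd z).
\]
The map $G\mapsto\chi(x)G(e^x)$ is an isometry from $L^2((0,\infty)^d)$ onto $L^2(\R^d)$. After it is applied to the first model, the target and the estimator in both models are
\begin{equation}\label{eq:common}
\theta_f:=\omega*(\chi f)
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\chi(Y_i)\phi_{Y_i},\quad\text{where }\phi_y:=(\omega*k)(\cdot-y).
\end{equation}
Let $\FF$ be the class of densities $f$ allowed in the model. For $f\in\FF$, put $m_f:=\int\chi^2f$ and define a measure $\gamma_f$ by
\[
\int G\,\rd\gamma_f:=\frac1{m_f}\iint G(z-y)\,(\chi f)(y)\,(\chi f)(z)\,\rd y\,\rd z.
\]
Let $\CC$ be the weak-$*$ closed convex hull of these measures. We say that $k$ is \emph{realizable} at sample size $n$ if
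\begin{equation}\tag{R$_n$}
\gamma-\rho\,k*\gamma=k/n\qquad\text{for some }\gamma\in\CC.
\end{equation}
In the density model with $\gamma=\gamma_f$, this is the equation of \citet{WL63}.

For nonnegative kernels, the condition has a probabilistic meaning (Lemma~\ref{lem:C}). Let $N$ be geometric on $\{1,2,\dots\}$ with mean $n$.
\begin{itemize}
\item In the density model, the sum of $N$ independent draws from $k$ must be a limit in law of mixtures of differences $Y'-Y$, with $Y,Y'$ i.i.d.
\item In the c.d.f.\ model, the product of $N$ independent copies of $W$ must be a limit in law of mixtures of ratios $X/X^*$. Here $X^*$ is independent of $X$ and has the law of $X$ biased by $\Pi$.
\end{itemize}

\section{Outline, assumptions and notation}

\subsection{Outline}

The results for the c.d.f.\ model and the density model are stated in Sections~\ref{sec:cdf} and~\ref{sec:density}, and proved in Appendices~\ref{app:cdf} and~\ref{app:density}. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. The arguments shared by the two models are given as lemmas in Appendix~\ref{app:lemmas}.

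\subsection{Assumptions}

The kernel is deterministic, and the following conditions are always in force.
\begin{enumerate}
\item In the c.d.f.\ model, $\EE[\Pi(W)^{1/2}(1+|\log W|)]<\infty$. That is, $k$ is a finite measure with a finite first moment. For $d=1$, this holds whenever $\EE[W]<\infty$.
\item In the density model, $k\in L^1\cap L^2$ is real and $\int k=1$. It need not be symmetric or nonnegative.
\end{enumerate}

\subsection{Notation}

The norm and inner product of $L^2(\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $C_c$ and $C_0$ for the continuous functions with compact support and with limit zero at infinity. Finite signed measures form the dual of $C_0$, and integrable functions are identified with measures. The Fourier transform of $\mu$ is $\hat\mu$, and its reflection through the origin is $\check\mu$. We put
\[
Ag:=g-\rho\,k*g,\qquad \Omega:=\omega*\check\omega,\qquad
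\ZZ:=\Big\{u\in C_c:\int u/\chi=0\Big\}.
\]
Thus $\Omega$ is $\delta_0$ or $\exp(-\frac12\sum_j|z_j|)$, and $\hat\Omega>0$ in both cases. The bounded densities with compact support form the class $\FF_0\subset\FF$. Constants $C$ may change from line to line and may depend on $n$, $d$ and $k$.

\section{Admissibility of the c.d.f.\ estimators with multiplicative kernels}\label{sec:cdf}

This section concerns the estimator \eqref{eq:SW}.

\begin{theorem}[Admissibility]\label{thm:cdf}
Under Assumption 1, $\hat S_W$ is admissible among linear estimators if and only if \Rn{} holds and $\log W$ lies almost surely in a fixed linear subspace of dimension at most two. Otherwise it is strictly dominated by a linear estimator.
\end{theorem}

\begin{proposition}[Domination by a proper estimator]\label{prop:cdf}
Suppose also that $W$ has a continuous positive density on $(0,\infty)^d$.
\begin{enumerate}
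\item[(a)] If \Rn{} fails, there are a random vector $W'$ and $c>0$ such that, for every target,
\[
\mathrm{MISE}(\hat S_{W'})\le\mathrm{MISE}(\hat S_W)-c\,\EE[\Pi(X_1)].
\]
\item[(b)] If $d\ge3$, then $\hat S_W$ is strictly dominated by a proper estimator.
\end{enumerate}
\end{proposition}

\begin{corollary}[The six scale-equivariant kernels]\label{cor:six}
Let $d=1$. If $\hat S_W$ is admissible, then
\begin{equation}\label{eq:pcs}
\EE[g(W)]=\EE[Wg(1/W)]\qquad\text{for all measurable }g\ge0,
\end{equation}
and in particular $\EE[W]=1$. For every $n\ge1$ and $b\in(0,1)$, each of the IGam, LN, IGau, RIG, B-S and Weibull estimators is strictly dominated by another estimator of the form \eqref{eq:SW}, which may depend on $n$ and $b$.
\end{corollary}

Identity \eqref{eq:pcs} is known in finance as put--call symmetry \citep{CL09}.

\begin{corollary}[Admissible kernels]\label{cor:good}
The following statements hold for every $n\ge1$.
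\begin{enumerate}
\item[(a)] If $d=1$ and $W=X/X^*$, where $X$ has a density and a finite mean, then $\hat S_W$ is admissible. In particular, with $\Phi$ the standard normal c.d.f., the c.d.f.\ estimator
\begin{equation}\label{eq:LN}
x\mapsto\frac1n\sum_{i=1}^n\Phi\Big(\frac{\log(x/X_i)+b/2}{\sqrt b}\Big)
\end{equation}
is admissible for every $b>0$.
\item[(b)] Let the coordinates of $\log W$ be independent $\mathcal N(-b_j/2,b_j)$ variables, with $b_j\ge0$. Then $\hat S_W$ is admissible if and only if at most two of $b_1,\dots,b_d$ are positive.
\end{enumerate}
\end{corollary}

\section{Admissibility of the density estimators with convolution kernels}\label{sec:density}

This section concerns the estimator \eqref{eq:fk}. For $g\in L^2$, let
\[
\Psi_g(\xi):=\int g(z)^2\,(1-\cos(\xi\cdot z))\,\rd z.
\]

\begin{theorem}[Admissibility]\label{thm:density}
Under Assumption 2, $\hat f_k$ is admissible among linear estimators if and only if \Rn{} holds and
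\begin{equation}\label{eq:rec}
\int_{|\xi|\le1}\frac{\rd\xi}{\Psi_k(\xi)}=\infty.
\end{equation}
Otherwise it is strictly dominated by a linear estimator.
\end{theorem}

By the criterion of \citet{CF51}, condition \eqref{eq:rec} means that the symmetric random walk with step density $k^2/\|k\|^2$ is recurrent. (Condition \Rn{} forces $k$ to be symmetric.) The proofs use only the integral form.

\begin{proposition}[Dominating estimators]\label{prop:density}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $k$ is symmetric and \eqref{eq:rec} fails. There is a function $\sigma>0$, depending only on $k$, such that for each $n$ some linear estimator $\tilde f$ satisfies
\[
\mathrm{MISE}(\tilde f)\le\mathrm{MISE}(\hat f_k)-\frac1n\int\sigma f\qquad\text{for every density }f\in L^2.
\]
\item[(b)] If $d\ge3$ and $k$ is continuous and positive with $\int|z|k(z)\,\rd z<\infty$, then for each $n$ the estimator $\hat f_k$ is strictly dominated by a proper estimator.
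\end{enumerate}
\end{proposition}

\begin{corollary}[Critical dimension]\label{cor:dim}
The following statements hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] If $d\ge3$, no estimator $\hat f_k$ is admissible.
\item[(b)] If $d\le2$ and $k$ is a square integrable scale mixture of centered isotropic Gaussian densities, then $\hat f_k$ is admissible.
\item[(c)] For every bandwidth, the Gaussian kernel estimator is strictly dominated by a proper estimator if and only if $d\ge3$.
\item[(d)] For $d=1$, there is a bounded probability density $k$ that satisfies \Rn{} and for which $\hat f_k$ is inadmissible.
\end{enumerate}
\end{corollary}

\section{Discussion of the results}\label{sec:discussion}

\citet{LO21} place the mode, the median or the mean of $T_x$ at $x$. Corollary~\ref{cor:six} shows that admissibility imposes a different normalization on a scale-equivariant kernel: the \emph{harmonic} mean of $T_x$ must be $x$. Equivalently, the estimated distribution must have the same mean as the sample. Estimator \eqref{eq:LN} is their lognormal estimator with this normalization. We do not claim that it is the one that dominates the other six.

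The square of the kernel enters Theorem~\ref{thm:density} for the following reason. Up to a term free of the estimator, the part of the MISE that is quadratic in $f$ is proportional to $\|Af\|^2$ when $n\ge2$. It does not change when $A$ is composed with a rotation, an invariance familiar from the work of \citet{Coh66} on linear estimators of a normal mean. An infinitesimal rotation is an antisymmetric kernel $T(x,y)$. It changes the remaining part of the MISE by the divergence of the flow $k(x-y)T(x,y)$, at a cost that is quadratic in $T$. This cost is the energy of the flow in a network with conductances $k^2$, and flows of finite energy to infinity are the mark of transience \citep{Lyo83}. The walk generated by $k$ itself gives the wrong answer: the Cauchy kernel in the plane generates a transient walk, yet it is admissible by Corollary~\ref{cor:dim}(b).

The results have several limits. The gains that the proofs certify may be very small, and we make no claim about their practical size. Nonlinear estimators, including those with data-driven bandwidths, are outside the class of competitors. The Gamma kernel is not scale-equivariant and is not covered. Finally, domination by a proper estimator is proved only for kernels with a continuous positive density.

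\section{Conclusion}\label{sec:conclusion}

Under Assumptions 1 and 2, we characterized the kernels that cannot be uniformly improved by a linear estimator at a given sample size. On the half-line, all six scale-equivariant kernels of \citet{LO21} can be improved when $0<b<1$, and the shifted lognormal kernel cannot. For the Gaussian kernel, and for the product of shifted lognormal kernels, letting the kernel vary with the observation gives a uniform improvement exactly when the dimension is at least three.

\appendix

\section{Proof of the results for the c.d.f.\ estimators}\label{app:cdf}

\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
Let $V$ be the linear span of the support of $\log W$, which is also the support of $k$. If \Rn{} fails, Lemma~\ref{lem:sep} gives strict domination. If \Rn{} holds and $\dim V\ge3$, Lemma~\ref{lem:three} does.

Suppose that \Rn{} holds and $\dim V\le2$. Take a linear estimator whose MISE is nowhere larger, and let $\beta$ be its squared distance from the kernel, as defined in Appendix~\ref{app:lemmas}. By Lemma~\ref{lem:C}(c), $\gamma$ is carried by $V$ and has a finite first moment. Since $\|\omega\|=1$, two applications of Minkowski's inequality bound the energy in Lemma~\ref{lem:energy} by
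\[
\mathcal E(g)^{1/2}\le\int\|g(\cdot+w)-g\|\,\gamma(\rd w)\le\|\nabla_Vg\|\int|w|\,\gamma(\rd w),
\]
where $\nabla_V$ is the gradient along $V$. Write $x=x'+x''$ with $x'\in V$ and $x''\perp V$. Fix $r>0$, and let
\[
g_j(x):=\big(1-j^{-1}\log_+|x'|\big)_+\,\ind_{\{|x''|\le r\}}.
\]
Because $\dim V\le2$, we have $\|\nabla_Vg_j\|^2=O(1/j)$. Lemma~\ref{lem:energy} and Fatou's lemma give $\int_{|x''|\le r}\beta=0$. Hence $\beta=0$ almost everywhere, and the two estimators have the same MISE for every target.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cdf}]
Lemmas~\ref{lem:sep} and~\ref{lem:three} replace $k$, for an observation at $y$, by $k+\varepsilon u_y$. The functions $u_y\in\ZZ$ are uniformly bounded and have a common compact support, and $\varepsilon>0$ can be taken arbitrarily small. On that support, $k$ is bounded away from zero. So $(k+\varepsilon u_y)/\chi$ is a probability density for all $y$ when $\varepsilon$ is small, and the estimator is proper. In Lemma~\ref{lem:sep}, $u_y$ does not depend on $y$, and this density defines $\log W'$. This proves (a). If $d\ge3$, one of the two lemmas applies, which proves (b).
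\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:six}]
Under \Rn, the measure $k$ is symmetric by Lemma~\ref{lem:C}(b). That is, $\EE[\sqrt W G(\log W)]=\EE[\sqrt WG(-\log W)]$ for all $G\ge0$. The choice $G(\log w)=g(w)/\sqrt w$ gives \eqref{eq:pcs}. The six variables $W$ in Section~\ref{sec:models} have continuous positive densities and satisfy $1<\EE[W]<\infty$. So \Rn{} fails for them, and Proposition~\ref{prop:cdf}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:good}]
If $W=X/X^*$, then $k=\gamma_f\in\CC$, where $f$ is the density of $\log X$. Hence \Rn{} holds by Lemma~\ref{lem:C}(c). For $d=1$ we also have $\EE[W]=1$, so Assumption 1 holds and Theorem~\ref{thm:cdf} applies. If $\log X\sim\mathcal N(0,b/2)$, then $\log X^*\sim\mathcal N(b/2,b/2)$ and $\log W\sim\mathcal N(-b/2,b)$, which gives \eqref{eq:LN}.

In (b), the same computation in each coordinate shows that $k\in\CC$ when all $b_j>0$. The case where some $b_j$ vanish follows because $\CC$ is closed. The dimension of $V$ is the number of positive $b_j$.
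\end{proof}

\section{Proof of the results for the density estimators}\label{app:density}

Here $\phi_y=k(\cdot-y)$ and $\theta_f=f$. The function $\Psi_k$ is continuous, is positive away from the origin, and tends to $\|k\|^2$ at infinity.

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Part (b) follows from Lemmas~\ref{lem:sep} and~\ref{lem:three}, exactly as in the proof of Proposition~\ref{prop:cdf}. We prove (a) in three steps.

\emph{Step 1: a superharmonic function.}
Let $p:=k^2/\|k\|^2$, let $g_0$ be the standard normal density, and put
\[
h:=1+\sum_{j\ge0}p^{*j}*g_0.
\]
By Fourier inversion, the partial sums of the series are at most $2(2\pi)^{-d}\int\hat g_0/(1-\hat p)$. This is finite because $1-\hat p=\Psi_k/\|k\|^2$ and \eqref{eq:rec} fails. So $h$ is bounded, and $p*h=h-g_0$. Define
\[
t(x,y):=\frac{h(x)-h(y)}{h(x)+h(y)}\in(-1,1),\qquad q_0(y):=\int k(x-y)^2t(x,y)^2\,\rd x.
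\]
Since $h(x)/h(y)-1=2t/(1-t)\ge2t+t^2$, we obtain
\begin{equation}\label{eq:ric}
2\int k(x-y)^2t(x,y)\,\rd x\le-q_0(y)-s_0(y),\qquad s_0:=\|k\|^2g_0/h>0.
\end{equation}

\emph{Step 2: an antisymmetric operator.}
Let $M:=\int|k|\ge1$ and $\lambda:=\sum_{j\ge0}2^{-j-1}(|k|/M)^{*j}$. Then $\lambda$ is a probability measure, and $|k|*\lambda\le2M\lambda$. Put $q:=\lambda*q_0$, $s:=\lambda*s_0$ and
\[
T(x,y):=k(x-y)\int t(x-a,y-a)\,\lambda(\rd a),\qquad T_y:=T(\cdot,y).
\]
We have $T(y,x)=-T(x,y)$ and $|T(x,y)|\le|k(x-y)|$. The operator $Tg:=\int T_y\,g(y)\,\rd y$ is therefore antisymmetric on $L^2$, with norm at most $M$. Averaging \eqref{eq:ric} over $\lambda$, and using the Jensen and Cauchy--Schwarz inequalities, gives
\begin{equation}\label{eq:Tbounds}
2\langle\phi_y,T_y\rangle\le-q(y)-s(y),\qquad
\|T_y\|^2\le q(y),\qquad
\|T\phi_y\|^2\le M(|k|*q)(y)\le2M^2q(y).
\end{equation}

\emph{Step 3: the estimator.}
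Let $\varepsilon:=1/(27M^2)$ and
\[
Q_y:=T_y-\rho\,T\phi_y,\qquad
B_y:=\varepsilon Q_y-\rho\varepsilon^2\,TQ_y,\qquad
\tilde f:=\frac1n\sum_{i=1}^n(\phi_{Y_i}+B_{Y_i}).
\]
We apply Lemma~\ref{lem:risk}. With $G:=TAf$, we have $\int Q_yf(y)\,\rd y=G$ and $B[f]=\varepsilon G-\rho\varepsilon^2TG$. By antisymmetry,
\[
\langle B[f],Af\rangle=\rho\varepsilon^2\|G\|^2,\qquad
\|B[f]\|^2=\varepsilon^2\|G\|^2+\rho^2\varepsilon^4\|TG\|^2\le2\varepsilon^2\|G\|^2.
\]
Hence $\rho\|B[f]\|^2-2\langle B[f],Af\rangle\le0$.

Next, \eqref{eq:Tbounds} gives $\|Q_y\|\le3M\sqrt{q(y)}$, and antisymmetry gives $\langle\phi_y,Q_y\rangle=\langle\phi_y,T_y\rangle$. Therefore
\begin{align*}
\|B_y\|^2+2\langle\phi_y,B_y\rangle
&\le2\varepsilon^2\|Q_y\|^2+2\varepsilon\langle\phi_y,T_y\rangle+2\varepsilon^2\|T\phi_y\|\,\|Q_y\|\\
&\le27M^2\varepsilon^2q(y)-\varepsilon\,(q(y)+s(y))=-\varepsilon s(y).
\end{align*}
Formula \eqref{eq:risk} now proves (a) with $\sigma:=\varepsilon s$.
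\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
If \Rn{} fails, use Lemma~\ref{lem:sep}. If \Rn{} holds and \eqref{eq:rec} fails, then $k$ is symmetric, and Proposition~\ref{prop:density}(a) applies.

Suppose that both conditions hold, and take a linear estimator whose MISE is nowhere larger. The energy in Lemma~\ref{lem:energy} is
\[
\mathcal E(g)=\iint\gamma(w)^2(g(y+w)-g(y))^2\,\rd w\,\rd y=\frac{2}{(2\pi)^{d}}\int\Psi_\gamma\,|\hat g|^2.
\]
It is continuous on $L^2$, so by truncation the lemma holds for every bounded $g\in L^2$. By Plancherel's formula,
\[
2\Psi_\gamma(\xi)=(2\pi)^{-d}\,\|\hat\gamma(\cdot+\xi)-\hat\gamma\|^2,
\]
and likewise for $k$. We have $\hat\gamma=\hat k/(n-(n-1)\hat k)$ with $0\le\hat k\le1$, and $x\mapsto x/(n-(n-1)x)$ is $n$-Lipschitz on $[0,1]$. Hence $\Psi_\gamma\le n^2\Psi_k$.

By \eqref{eq:rec}, there are annuli $U_j=\{r_j<|\xi|<1/j\}$, with $r_j>0$, such that $I_j:=\int_{U_j}1/\Psi_k\ge j$. Put
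\[
g_j(x):=\frac1{I_j}\int_{U_j}\frac{\cos(\xi\cdot x)}{\Psi_k(\xi)}\,\rd\xi.
\]
Then $g_j\in L^2$, $|g_j|\le1$, $g_j\to1$ pointwise, and $\mathcal E(g_j)\le C/I_j\to0$. Lemma~\ref{lem:energy} and Fatou's lemma give $\beta=0$ almost everywhere. So the two estimators have the same MISE for every target.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
(a) Restricting the integral that defines $\Psi_k$ to a large ball gives $\Psi_k(\xi)\ge c|\xi|^2$ near the origin, for some $c>0$. So \eqref{eq:rec} fails when $d\ge3$.

(b) A centered Gaussian law is the law of a difference of two i.i.d.\ Gaussian vectors. Hence $k\in\CC$, and \Rn{} holds. Since $k$ is radially nonincreasing with integral one, $k(z)\le C|z|^{-d}$. Thus
\[
\Psi_k(\xi)\le\|k\|^2|\xi|^2+C\int_{|z|>1}|z|^{-2d}\min(1,|\xi|^2|z|^2)\,\rd z.
\]
As $\xi\to0$, this is $O(|\xi|)$ for $d=1$ and $O(|\xi|^2\log(1/|\xi|))$ for $d=2$. In both cases \eqref{eq:rec} holds.

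(c) Combine (b) with Proposition~\ref{prop:density}(b).

(d) Let $f$ be the density proportional to $\ind_{[0,1]}+\sum_{j\ge1}j^{-2}\ind_{[2^j,2^j+1]}$, and let $k:=f*\check f\in\CC$. Then $k\ge cj^{-2}$ on $[2^j-\frac12,2^j+\frac12]$. For small $|\xi|$, choose $j$ with $1\le2^j|\xi|<2$. This gives $\Psi_k(\xi)\ge c'(\log(1/|\xi|))^{-4}$, so \eqref{eq:rec} fails.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

All the lemmas apply to both models, in the form \eqref{eq:common}. Every linear estimator can be written as $n^{-1}\sum_i\chi(Y_i)(\phi_{Y_i}+B_{Y_i})$, with $y\mapsto B_y\in L^2$ measurable. We call $B$ the \emph{perturbation}, and we put
\[
\beta(y):=\|B_y\|^2,\qquad
\tau(y):=\beta(y)+2\langle\phi_y,B_y\rangle,\qquad
B[g]:=\int B_y\,g(y)\,\rd y.
\]
Let $\Delta(f)$ be the MISE of this estimator minus the MISE of the kernel estimator. The first lemma computes it.

\begin{lemma}\label{lem:risk}
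Let $f\in\FF$. If $\int\beta\chi^2f=\infty$, then $\Delta(f)=\infty$. Otherwise,
\begin{equation}\label{eq:risk}
\Delta(f)=\frac1n\int\tau\chi^2f-2\langle B[\chi f],A\theta_f\rangle+\rho\|B[\chi f]\|^2,
\end{equation}
and $\|B[\chi f]\|^2\le\int\beta\chi^2f$. In particular, $\Delta(f)\le\int\beta\chi^2f+2\Lambda(f)$, where
\[
\Lambda(f):=\frac1n\int\langle\phi_y,B_y\rangle\,(\chi^2f)(y)\,\rd y-\langle B[\chi f],A\theta_f\rangle.
\]
If $B_y=(\omega*u_y)(\cdot-y)$, where the $u_y\in C_c$ are uniformly bounded with a common compact support, then, with $Pu:=\Omega*u-\rho\,\check k*\Omega*u$,
\begin{equation}\label{eq:Lambda}
\Lambda(f)=\frac1n\int\Big(\int\Omega*u_y\,\rd k\Big)(\chi^2f)(y)\,\rd y
-\iint(Pu_y)(z-y)\,(\chi f)(y)(\chi f)(z)\,\rd y\,\rd z.
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, the mean $\bar\zeta$ of $n$ i.i.d.\ random elements $\zeta_i$ of $L^2$ has a finite second moment only if $\zeta_1$ does. In that case,
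\[
\EE\|\bar\zeta-\theta_f\|^2=\tfrac1n\EE\|\zeta_1\|^2+\rho\|\EE\zeta_1\|^2-2\langle\EE\zeta_1,\theta_f\rangle+\|\theta_f\|^2.
\]
For the two estimators, $\EE\zeta_1$ equals $k*\theta_f+B[\chi f]$ and $k*\theta_f$, respectively. Subtraction gives \eqref{eq:risk}. The bound on $\|B[\chi f]\|^2$ is Jensen's inequality. Formula \eqref{eq:Lambda} follows by moving the convolutions with $\omega$ and $k$ to the other side of each inner product.
\end{proof}

The next lemma collects the elementary facts about realizability.

\begin{lemma}\label{lem:C}\leavevmode
\begin{enumerate}
\item[(a)] The set $\CC$ is weak-$*$ compact and closed under convolution, and it is generated by the $\gamma_f$ with $f\in\FF_0$. Its elements are nonnegative symmetric measures with $0\le\hat\gamma\le1$. The measure $\gamma_f/\chi$ is the law of $Y'-Y$ in the density model, and of $\log(X/X^*)$ in the c.d.f.\ model.
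\item[(b)] Under \Rn, $k$ is symmetric, $0\le\hat k\le1$, and the Fourier multiplier of $A$ takes values in $[1/n,1]$. In the density model, $\gamma$ is a square integrable probability density.
\item[(c)] If $k\ge0$, then \Rn{} holds if and only if $n^{-1}\sum_{j\ge1}\rho^{j-1}k^{*j}\in\CC$, and $\gamma$ is then this series. It has a finite first moment if $k$ does. If $k\in\CC$, then \Rn{} holds for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\gamma_f$ is nonnegative, symmetric and positive definite, with mass $(\int\chi f)^2/m_f\le1$. These properties pass to mixtures and weak-$*$ limits, and compactness follows. Truncating and renormalizing $f$ approximates $\gamma_f$ in total variation. We have $\gamma_f*\gamma_g=\gamma_{f*g}$, and convolution with a fixed finite measure is weak-$*$ continuous. So $\CC$ is closed under convolution. The last claim follows from $\chi(y)\chi(z)/\chi(z-y)=\chi(y)^2$.

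(b) The Fourier transform of \Rn{} reads $\hat k=n\hat\gamma/(1+(n-1)\hat\gamma)$, which lies in $[0,1]$. In the density model, $\gamma=k/n+\rho k*\gamma\in L^2$, and $\hat k(0)=1$ gives $\hat\gamma(0)=1$.

(c) Whenever the series is a finite measure, it solves $A\gamma=k/n$. Under \Rn, the mass of $k$ is at most one, so the series converges. It equals $\gamma$ because $A$ is injective. Also $\int|z|\,\rd k^{*j}\le j\int|z|\,\rd k$. If $k\in\CC$, the series is a countable mixture of elements of $\CC$.
\end{proof}

A kernel that is not realizable is beaten by another kernel of fixed shape. The proof is the usual separation argument of decision theory.

\begin{lemma}\label{lem:sep}
If \Rn{} fails, there are $u\in\ZZ$ and $c>0$ such that, for all small $\varepsilon>0$, replacing $k$ by $k+\varepsilon u$ gives $\Delta(f)\le-c\varepsilon m_f$ for every $f\in\FF$.
\end{lemma}

\begin{proof}
The set $\{\Omega*(k/n-A\gamma):\gamma\in\CC\}$ is convex, bounded and weak-$*$ compact. It does not contain $0$, because $\hat\Omega>0$. By the Hahn--Banach theorem, some $u\in C_0$ has integral at most $-2c<0$ against all its elements. The functional $u\mapsto\int u/\chi$ is unbounded on $C_c$ for the supremum norm, so its kernel $\ZZ$ is dense in $C_0$. We may therefore take $u\in\ZZ$, with integrals at most $-c$. For $u_y=\varepsilon u$, formula \eqref{eq:Lambda} becomes
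\[
\Lambda(f)=\varepsilon m_f\int\Omega*u\,\rd(k/n-A\gamma_f)\le-c\varepsilon m_f.
\]
Hence $\Delta(f)\le m_f(\varepsilon^2\|\omega*u\|^2-2c\varepsilon)$.
\end{proof}

A realizable kernel that smooths in three directions is beaten by skewing it. The skewing follows a regularized version of the vector field of \citet{JS61}, and it comes with a correction of the next order.

\begin{lemma}\label{lem:three}
Suppose that \Rn{} holds, that $k\ge0$ has a finite first moment, and that the support of $k$ spans a subspace of dimension at least three. Then there are uniformly bounded functions $u_y\in\ZZ$ with a common compact support, and a function $s>0$, with the following property. For all small $\varepsilon>0$, the use of the kernel $k+\varepsilon u_y$ for an observation at $y$ gives
\[
\Delta(f)\le-\frac\varepsilon4\int s\chi^2f\qquad\text{for every }f\in\FF.
\]
\end{lemma}

\begin{proof}
After relabelling, the coordinates $z_1,z_2,z_3$ are linearly independent functions on the support of $k$. Below, $i$ and $j$ range over $\{1,2,3\}$, and $\delta:=1/38$.

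\emph{Step 1: the shapes.}
Since $k$ is symmetric, $Pu=\nu*u$ with $\nu:=A\Omega$. The measure $\nu$ is symmetric, has a finite first moment, and satisfies $\hat\nu>0$. The identity $z_l(\nu*u)=(z_l\nu)*u+\nu*(z_lu)$, for $1\le l\le d$, shows that
\begin{equation}\label{eq:decay}
(1+|z|)\,Pu(z)\to0\quad\text{as }|z|\to\infty,\qquad u\in C_c.
\end{equation}
If a finite measure $\ell$ annihilates $P\ZZ$, then $\nu*\ell=0$ by the density of $\ZZ$, and so $\ell=0$. Thus $P\ZZ$ is dense in $C_0$.

On the odd functions in $C_c$, the functional $\int u/\chi$ is either zero or unbounded. So the odd elements of $\ZZ$ are dense among the odd elements of $C_0$. By the same argument as above, no nonzero odd measure annihilates their images under $P$.

By Lemma~\ref{lem:C}(c), the three measures $z_i\gamma$ are finite and odd. They are linearly independent because $\gamma\ge k/n$. Hence we can choose odd $b_j\in\ZZ$, and then $a_{ij}\in\ZZ$, such that $c_j:=Pb_j$ satisfies
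\begin{equation}\label{eq:shapes}
\int z_ic_j(z)\,\gamma(\rd z)=-\ind_{\{i=j\}},\qquad
\sup_z|2Pa_{ij}(z)-z_ic_j(z)|\le\delta.
\end{equation}
The second choice is possible because $z_ic_j\in C_0$ by \eqref{eq:decay}. Note that $c_j$ is odd.

\emph{Step 2: the vector field.}
For $R\ge1$ and $\bar y:=(y_1,y_2,y_3)$, let
\[
s(y):=\frac1{R^2+|\bar y|^2},\qquad v(y):=s(y)\,\bar y,\qquad
u_y:=\sum_jv_j(y)\,b_j+\sum_{i,j}\partial_iv_j(y)\,a_{ij}.
\]
Then $|v|^2\le s\le1$, $\sum_i\partial_iv_i=3s-2|\bar y|^2s^2\ge s$, and $|\nabla^2v|\le Cs/R$. With $w:=z-y$, we also have
\begin{equation}\label{eq:field}
|v(z)-v(y)|\le|w|\sqrt{s(y)s(z)},\qquad|\partial_iv_j|\le s,\qquad
\sqrt{s(y)/s(z)}\le1+|w|/R.
\end{equation}
The first bound holds because $v(y)$ consists of three coordinates of the image of $(\bar y,R)$ under the inversion $x\mapsto x/|x|^2$ of $\R^4$. The second follows from the first. The third holds because $s^{-1/2}$ is $1$-Lipschitz and at least $R$.

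\emph{Step 3: the linear term.}
Consider the perturbation $B_y=(\omega*u_y)(\cdot-y)$. Since $k/n=A\gamma$, symmetrizing the double integral in \eqref{eq:Lambda} gives
\[
2\Lambda(f)=\int I\chi^2f-\iint J(y,z)\,(\chi f)(y)(\chi f)(z)\,\rd y\,\rd z,
\]
where $I(y):=2\int Pu_y\,\rd\gamma$ and $J(y,z):=Pu_y(w)+Pu_z(-w)$. As $\int c_j\,\rd\gamma=0$ and $\gamma$ has mass at most one, \eqref{eq:shapes} yields
\[
I\le-\sum_i\partial_iv_i+9\delta s\le-(1-9\delta)s.
\]
Next,
\[
J(y,z)=-\sum_j(v_j(z)-v_j(y))\,c_j(w)
+\sum_{i,j}\big[\partial_iv_j(y)\,Pa_{ij}(w)+\partial_iv_j(z)\,Pa_{ij}(-w)\big].
\]
By \eqref{eq:decay} and \eqref{eq:field}, there is an $L$, independent of $R$, such that $|J|\le\delta\sqrt{s(y)s(z)}$ when $|w|>L$. When $|w|\le L$, Taylor's formula gives, uniformly in $y$,
\[
J(y,z)=\sum_{i,j}\partial_iv_j(y)\big[Pa_{ij}(w)+Pa_{ij}(-w)-w_ic_j(w)\big]+O(s(y)/R).
\]
Each bracket is at most $\delta$ in absolute value, by \eqref{eq:shapes} and because $w_ic_j(w)$ is even. We can therefore fix $R$ so large that $|J(y,z)|\le10\delta\sqrt{s(y)s(z)}$ for all $y,z$. Since $(\int\sqrt s\,\chi f)^2\le\int s\chi^2f$, we conclude that
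\[
2\Lambda(f)\le-(1-19\delta)\int s\chi^2f=-\frac12\int s\chi^2f.
\]
Finally, $\|\omega*u_y\|^2\le Cs(y)$. For the perturbation $\varepsilon B$, Lemma~\ref{lem:risk} gives $\Delta(f)\le(C\varepsilon^2-\varepsilon/2)\int s\chi^2f$.
\end{proof}

The last lemma bounds the size of any perturbation that never increases the MISE. It is a variant of the method of \citet{Bly51}. We cut off the densities themselves, and not the prior on their location, and this is what produces the square of the kernel. We write $\gamma^y$ for the translate of $\gamma$ by $y$.

\begin{lemma}\label{lem:energy}
Suppose that \Rn{} holds and that $\Delta(f)\le0$ for all $f\in\FF_0$. Then, for every bounded measurable $g$ with bounded support,
\[
\int g^2\beta\le16n^2\,\mathcal E(g),\qquad\text{where }
\mathcal E(g):=\int\big\|\omega*\big(|g-g(y)|\,\gamma^y\big)\big\|^2\,\rd y.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:risk}, $\beta$ is locally integrable. By Lemma~\ref{lem:C}(b), $A$ is self-adjoint with norm at most one. For any bounded $f\ge0$ with compact support, put
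\[
D(f):=\frac1n\int\tau\chi^2f-2\langle B[\chi f],A\theta_f\rangle.
\]
For $f\in\FF_0$ we have $D(f)\le\Delta(f)\le0$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:apriori}
\int\beta\chi^2f\le C\,(m_f+\|\theta_f\|^2),\qquad f\in\FF_0.
\end{equation}

\emph{Step 1: averaging over translations.}
For a bounded Borel set $E$, let
\[
H_E(w):=\int\ind_E(y)\ind_E(y+w)\,(\check\omega*AB_y)(y+w)\,\rd y.
\]
This function has compact support. It is continuous in the c.d.f.\ model, and square integrable in the density model. For $f\in\FF_0$ and $f_a:=\ind_Ef(\cdot-a)$, Fubini's theorem gives
\begin{equation}\label{eq:avg}
\int\Big(\int\tau\chi^2f_a\Big)\frac{\rd a}{m_f\chi(a)^2}=\int_E\tau,\qquad
\int\langle B[\chi f_a],A\theta_{f_a}\rangle\frac{\rd a}{m_f\chi(a)^2}=\int H_E\,\rd\gamma_f.
\end{equation}
Since $A(\omega*\gamma^y)=\phi_y/n$, we also have
\begin{equation}\label{eq:HE}
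\int H_E\,\rd\gamma=\frac1n\int_E\langle B_y,\phi_y\rangle\,\rd y
-\int_E\langle AB_y,\omega*(\ind_{E^c}\gamma^y)\rangle\,\rd y.
\end{equation}

We will use the following transfer principle: if $\int H\,\rd\gamma_f\le c$ for all $f\in\FF_0$, then $\int H\,\rd\gamma\le c$. For $H\in C_c$, this follows from Lemma~\ref{lem:C}(a). In the density model it also holds for $H\in L^2$ with compact support. Indeed, for a mollifier $\eta\in\FF_0$ we have $\gamma_{f*\eta}=\gamma_f*\eta*\check\eta$, so the principle applies to $H*\eta*\check\eta\in C_c$. We then let $\eta\to\delta_0$ and use $\gamma\in L^2$.

\emph{Step 2: there are $f^R\in\FF_0$, with $m_{f^R}$ bounded, such that $\int\beta\chi^2f^R\to0$ and $\|\theta_{f^R}\|\to0$ as $R\to\infty$.}
In the c.d.f.\ model, take the uniform density on the unit ball centered at $(-R,\dots,-R)$. Then $\|\theta_{f^R}\|^2\le m_{f^R}\to0$, and \eqref{eq:apriori} applies.

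In the density model, let $E$ be the centered ball of radius $R$, and let $p(y):=\gamma^y(E)$. The inequality $D(f_a/\int f_a)\le0$ gives
\[
\frac1n\Big(\int f_a\Big)\int\tau f_a-2\langle B[f_a],Af_a\rangle\le0,
\]
which is also true when $\int f_a=0$. Integration over $a$ yields $\int H\,\rd\gamma_f\le0$, where
\[
H(w):=\frac1n\int\ind_E(y)\ind_E(y+w)\,\tau(y)\,\rd y-2H_E(w).
\]
By the transfer principle, $n^{-1}\int_Ep\tau\le2\int H_E\,\rd\gamma$. With \eqref{eq:HE}, this implies
\[
\int_Ep\beta\le C\int_E\sqrt{\beta(y)}\,\big\{1-p(y)+\|\ind_{E^c}\gamma^y\|\big\}\,\rd y.
\]
The term in braces is bounded. It tends to zero as the distance from $y$ to $E^c$ grows, because $\gamma$ is a square integrable probability density. So its square has integral $o(|E|)$ over $E$, and $\int_Ep\sim|E|$. By \eqref{eq:apriori} for the uniform density on $E$, we have $\int_E\beta=O(|E|)$. Hence $\int_Ep\beta=o(|E|)$, and $f^R:=p\ind_E/\int_Ep$ has the required properties.

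\emph{Step 3: densities of mass less than one.}
Let $f\ge0$ be bounded with compact support, and suppose that $c:=1-\int f\ge0$. By Step 2, the three quantities $\int\tau\chi^2f^R$, $\|B[\chi f^R]\|$ and $\|\theta_{f^R}\|$ tend to zero. Therefore
\[
D(f)=\lim_{R\to\infty}D(f+cf^R)\le0.
\]
In particular, $D(f_a)\le0$ for every $f\in\FF_0$, every $a$ and every bounded Borel set $E$. By \eqref{eq:avg} and the transfer principle, $n^{-1}\int_E\tau\le2\int H_E\,\rd\gamma$. The terms $\langle B_y,\phi_y\rangle$ cancel when \eqref{eq:HE} is inserted, and we are left with
\begin{equation}\label{eq:sets}
\int_E\beta\le2n\int_E\big\langle|AB_y|,\;\omega*(\ind_{E^c}\gamma^y)\big\rangle\,\rd y.
\end{equation}

\emph{Step 4: level sets.}
Apply \eqref{eq:sets} to $E=\{g^2>t\}$ and integrate over $t>0$. We have
\[
\int_0^\infty\ind_{\{g(y)^2>t\ge g(z)^2\}}\,\rd t=(g(y)^2-g(z)^2)_+\le2|g(y)|\,|g(z)-g(y)|.
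\]
Since $\omega$ and $\gamma$ are nonnegative, it follows that
\[
\int g^2\beta\le4n\int|g(y)|\sqrt{\beta(y)}\,\big\|\omega*(|g-g(y)|\,\gamma^y)\big\|\,\rd y
\le4n\Big(\int g^2\beta\Big)^{1/2}\mathcal E(g)^{1/2}.
\]
The left side is finite, and the lemma follows.
\end{proof}

\end{document}
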